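# Sharp Unlearning Time Bounds via Entropy Balance

Claude

*Autonomous unpublished manuscript*

## Abstract

Many unlearning methods perturb a trained model and then fine-tune it on the retained data. Khalil et al. (CVPR 2025) motivate this design by a lower bound on the time that noisy fine-tuning needs to change the gap between the retained and forgotten losses. Noise enters their bound through a Hessian term that grows linearly with time. We show that their inequality lacks a diffusion term, and we prove a corrected and stronger one. For state- and time-dependent noise, we replace the noise in the linear term by its *deviation from constant isotropic noise*, at a logarithmic cost. For Langevin fine-tuning at temperature $T$, the linear term disappears. A direction of curvature at most $\lambda$ then contributes $T\varphi(\lambda t)\le\frac T2\log(1+2\lambda t)$ instead of $T\lambda t$, and curvature matters only during a short initial window. The function $\varphi$ is explicit and cannot be lowered at any point. The coefficient of the remaining linear term for general noise is also optimal. As a consequence, the low-temperature lower bound for natural forgetting rises from order $T^{-1/2}$ to order $1/(T\log(1/T))$.

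## 1. Introduction

Unlearning removes the influence of part of the training data from a trained model. The simplest approach, *natural forgetting*, continues training on the retained data. The NoT algorithm of Khalil et al. [1] first negates selected layers. The case for such a perturbation rests on Theorem 1 of [1], which says that fine-tuning unlearns slowly unless it can draw on a large loss decrease or a large noise term $A$.

That theorem has two shortcomings. Its proof omits the martingale part of the displacement, and the inequality can fail when noise is present. Moreover, $A$ accumulates linearly in time, even for a model that only fluctuates at the bottom of a quadratic well. Over a long run it dominates the bound, which then allows noise alone to carry the model away at constant speed.

We determine how much of $A$ can be turned into unlearning, by tracking the entropy of the parameters together with the loss. Our **contributions** are:

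- We correct the bound of [1] and strengthen it for state- and time-dependent noise. Only the departure from constant isotropic noise is charged linearly in time (Theorem 1).
- For isotropic noise, we find the optimal replacement for $A$ under a curvature bound. It is logarithmic in time and, under a matrix bound on the Hessian, is controlled by a log-determinant (Theorem 2).
- We construct losses on which each of the two bounds is asymptotically an equality (Theorem 3).

**Table 1.** Langevin fine-tuning from a fixed starting point, with $d$ parameters, temperature $T$ and mean curvature at most $\lambda$.

| Bound | Noise term | Lower bound for natural forgetting as $T\to0$ |
|---|---|---|
| Theorem 1 of [1], once repaired | $dT\lambda t$ | order $T^{-1/2}$ |
| Thermodynamic speed limit [3, 4] | $+\infty$ | none |
| Theorem 2 | $dT\varphi(\lambda t)\le\frac{dT}2\log(1+2\lambda t)$ | order $1/(T\log(1/T))$ |

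## 2. Related Work

**Unlearning Time.** Our starting point is [1], whose proof combines the loss dissipation identity with the Cauchy–Schwarz inequality. We keep that step. Van Waerebeke et al. [2] prove minimax bounds on the cost of certified unlearning for strongly convex losses. *Our bounds concern a given run on a given, possibly nonconvex, loss.*

**Speed Limits.** Two lines of work are close to ours.

❶ **Thermodynamic bounds.** Seroussi et al. [3] and Okanohara [4] bound the squared Wasserstein distance travelled during training by the elapsed time times the decrease in free energy. Without noise, this gives the inequality of [1]. With noise, a fixed starting point has infinite free energy. Kobayashi and Dechant [5] bound a different quantity, the rate at which the parameters acquire Fisher information about the data.

❷ **Escape rates.** Nash [6] bounded the displacement of a diffusion by comparing its moments with its entropy, and our proof of Theorem 1 follows his scheme. For symmetric random walks on subgraphs of $\mathbb Z^d$, the Carne–Varopoulos inequality [7] limits displacement to order $\sqrt{t\log t}$. Barlow and Perkins [8] showed that this order occurs. A logarithm is therefore to be expected for reversible dynamics. *What we add is the exact finite-time constant for each block of curvature, and a bound for nonreversible noise with an optimal leading term.*

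**Heat Engines.** Squared differences of square roots of temperatures go back to Curzon and Ahlborn [9]. Gaussian protocols whose standard deviation is affine in time were used by Schmiedl and Seifert [10], and they form one arc of our extremal solution. Fu et al. [11, 12] bound the power of cyclic engines under gradient or Fisher information constraints. Our examples run such protocols inside a fixed loss landscape, using the entropic force of a widening channel [13].

## 3. Preliminaries

Let $\mathcal N^\theta$, $\theta\in\mathbb R^d$, be a model, and let $D_r$ and $D_u$ be the retained and forgotten datasets. Write $\mathcal L=\mathcal L_{D_r}\ge0$ and $H=\nabla^2\mathcal L$. Fine-tuning starts at a fixed point $\theta^0$ and follows

$$d\theta^s=-\nabla\mathcal L(\theta^s)\,ds+\sqrt2\,S(\theta^s,s)\,dW_s,$$

where $S$ is symmetric and positive semidefinite. The noise matrix of [1] is $\Sigma=\sqrt2S$. Langevin fine-tuning at temperature $T$ is the case $S=\sqrt T I$.

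We make one qualitative assumption. Its constants enter none of our bounds.

**(R)** $\mathcal L$ and $S$ are smooth. The derivatives of $\mathcal L$ of each order at least two are bounded, and so are $S$ and each of its derivatives.

**Definition 1** (Loss gap [1]). The loss gap is $\delta=|\mathcal L_{D_r}-\mathcal L_{D_u}|$.

We assume that $\delta$ is $L$-Lipschitz. For a horizon $t>0$, set

$$\rho^2=\mathbb E\big(\delta(\theta^t)-\delta(\theta^0)\big)^2,\qquad \mathcal E=\mathcal L(\theta^0)-\mathbb E\mathcal L(\theta^t),\qquad V=2\int_0^t\mathbb E\operatorname{Tr}S^2\,ds.$$

Functions inside expectations are evaluated at $(\theta^s,s)$. Lower bounds on $t$ are read with their denominators cleared.

Any two smooth positive functions $f_r,f_u$ occur as the two losses. Take the squared error, $D_r=\{(0,0)\}$, $D_u=\{(1,0)\}$, and $\mathcal N^\theta(x)=(1-x)\sqrt{f_r(\theta)}+x\sqrt{f_u(\theta)}$. In examples we therefore specify only a smooth $\mathcal L>0$ and a smooth $\delta\ge0$, and put $\mathcal L_{D_u}=\mathcal L+\delta$.

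## 4. Unlearning Time under General Noise

### 4.1 The Need for a Diffusion Term

Theorem 1 of [1], with its path integral read in expectation, asserts that

$$t\ge\frac{\rho^2}{L^2(|\mathcal E|+A)},\qquad A=\int_0^t\mathbb E\,|\operatorname{Tr}(S^2H)|\,ds.\tag{1}$$

This is correct when $S=0$, but not in general. Take $d=t=1$, $\Sigma=1$, $\theta^0=0$, $\mathcal L=1+\varepsilon\theta^2/2$ and $\delta=1+\sin\theta$. Then $L=1$ and $|\mathcal E|+A\le\varepsilon$, whereas $\rho^2\to(1-e^{-2})/2$ as $\varepsilon\to0$.

A valid bound must allow for free diffusion. Ours have the form

$$\boxed{\;t\ \ge\ \frac{\rho^2}{L^2\big(\sqrt{\mathcal E+B}+\nu\big)^2}\;}\tag{2}$$

where $\nu$ accounts for diffusion and $B$ replaces $A$. Whenever we assert (2), we also assert that $\mathcal E+B\ge0$.

### 4.2 Which Part of the Noise Drives Unlearning?

Let $S_k$ be the $k$-th column of $S$ and $\nabla S_k$ its Jacobian matrix. Put $\kappa=\sum_k\operatorname{Tr}\big((\nabla S_k)^2\big)$.

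**Definition 2** (Noise mismatch). For a reference temperature $T\ge0$, let

$$A_T(t_1,t_2)=\int_{t_1}^{t_2}\mathbb E\Big[\operatorname{Tr}\big((S-\sqrt TI)^2H\big)+T\kappa\Big]ds.$$

The integrand is quadratic in $S-\sqrt TI$ and its spatial derivatives.

**Theorem 1.** *Assume (R). Let $T\ge0$ satisfy $S\succeq\frac12\sqrt TI$ everywhere, and let $0<\tau\le t$. Then (2) holds with*

$$\nu=\sqrt{V/t}+\sqrt{dT},\qquad B=A_T(\tau,t)+\frac{dT}2\log\frac{4\nu^2t}{dT\tau}+C_\tau.$$

*The logarithmic term is zero when $T=0$. The last term depends only on the run up to time $\tau$:*

$$C_\tau=A_0(0,\tau)+T\int_0^\tau\Gamma(s)_+\,ds,\qquad\Gamma=\mathbb E\Big[\operatorname{Tr}H+\kappa+\sum_k(\operatorname{div}S_k)^2\Big].$$

See Appendix 8.2 for the proof.

The choice $T=0$ is always allowed. It gives $B=A_0(0,t)\le A$ and $\nu=\sqrt{V/t}$. We call this case the **repaired bound**. It coincides with (1) when there is no noise.

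The gain comes from $T>0$. If $S=\sqrt TI$, then $A_T=0$, so for fixed $\tau$ the term $B$ grows only logarithmically in $t$.

Adding minibatch noise is usually modelled by $S^2=TI+\frac\eta2C(\theta)$, with step size $\eta$ and gradient covariance $C$. Then $(S-\sqrt TI)^2\preceq\eta^2C^2/(16T)$ and $\kappa=O(\eta^2)$. At fixed $T$, the mismatch therefore accumulates at rate $O(\eta^2)$, whereas the integrand of $A$ tends to $T|\operatorname{Tr}H|$ as $\eta\to0$.

> *Constant isotropic noise supplies only a logarithmic budget for unlearning. Sustained drift must be paid for by a loss decrease or by noise that varies with direction, position or time.*

## 5. The Sharp Bound for Langevin Fine-Tuning

### 5.1 Statement

**Definition 3** (Noise budget). For $0\le x\le\frac12\log2$, let $\varphi(x)=\frac12(1-e^{-2x})$. For $x\ge\frac12\log2$, let

$$\varphi(x)=\frac q2-\log(2q),\qquad\text{where } q\in(0,\tfrac12]\text{ solves }\quad x=-\frac12\log q+\frac{(1-2q)(1-q)}{2q^2}.\tag{3}$$

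Lemma 2 shows that $\varphi$ is well defined and increasing, and that

$$\varphi(x)\le\tfrac12\log(1+2x),\qquad\varphi(x)=\tfrac12\log(x/2)+o(1)\quad(x\to\infty).\tag{4}$$

Split the parameters into blocks by orthogonal projections $P_j$ of ranks $d_j\ge1$, with $\sum_jP_j=I$. Suppose that

$$|\delta(\theta)-\delta(\theta')|^2\le\sum_jL_j^2\,|P_j(\theta-\theta')|^2,\qquad0\le L_j\le L.\tag{5}$$

One may always take $L_j=L$. The blocks may be the layers of the network, the eigenspaces of a matrix, or the whole space.

**Theorem 2.** *Assume (R) and (5), and let $S=\sqrt TI$ with $T>0$. Suppose that $\lambda_j>0$ and*

$$\mathbb E\operatorname{Tr}\big(P_jH(\theta^s)\big)\le d_j\lambda_j\quad\text{for }0\le s\le\tau_{\lambda_j}(t),\qquad\tau_\lambda(t):=\min\Big(t,\frac{\log(4+8\lambda t)}{4\lambda}\Big).\tag{6}$$

*Then (2) holds with*

$$B=T\sum_jd_j\,\varphi(\lambda_jt),\qquad\nu^2=2T\sum_jd_j\frac{L_j^2}{L^2}.$$

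*Moreover, $|\mathbb E\theta^t-\theta^0|^2\le t(\mathcal E+B)$.*

See Appendix 8.4 for the proof.

With one block and constant mean curvature $\lambda=\operatorname{Tr}H/d$, we have $A=dT\lambda t$, and so

$$B\le\frac{dT}2\log\Big(1+\frac{2A}{dT}\Big).$$

If instead $\mathbb EH(\theta^s)\preceq H_0$ for a positive definite matrix $H_0$, an eigenbasis of $H_0$ gives

$$B\le\frac T2\log\det(I+2tH_0)$$

in place of $Tt\operatorname{Tr}H_0$.

Hypothesis (6) is one-sided, is required only on average, and concerns only a window of logarithmic length. Sharp regions met later in the run do not enter the bound.

### 5.2 Natural Forgetting Is Slow

**Corollary 1.** *Assume (R), $S=\sqrt TI$ with $T>0$, and $\mathbb E\operatorname{Tr}H(\theta^s)\le d\lambda$ on $[0,t]$ with $\lambda>0$. Suppose that $\mathcal L(\theta^0)\le\inf\mathcal L+dT$. Then, with $t_*=\rho^2/(L^2dT)$,*

$$t\ge\frac{t_*}{6+\log(1+2\lambda t_*)}.$$

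*Proof.* Since $\mathcal E\le dT$, Theorem 2 and (4) give

$$t_*\le t\big(\sqrt{1+\varphi(\lambda t)}+\sqrt2\big)^2\le t\big(6+\log(1+2\lambda t)\big).$$

If $t\le t_*$, replace $t$ by $t_*$ inside the logarithm. If $t>t_*$, the claim is immediate. ∎

Under the same hypotheses, the repaired bound gives $t_*\le t(\sqrt{1+\lambda t}+\sqrt2)^2$. For large $\lambda t_*$, this only forces $t$ to be at least of order $\sqrt{t_*/\lambda}$. Corollary 1 thus nearly squares the lower bound on $\lambda t$, which strengthens the argument of [1] for perturbing before fine-tuning.

### 5.3 Can the Bounds Be Improved?

**Theorem 3.** *There are examples satisfying (R), with $L=1$, as follows.*

**(a)** *Fix $t,T,\lambda_1,\dots,\lambda_J,\varepsilon>0$ and $\beta\ge0$. For every large $n$ there is an instance of Theorem 2 with blocks of ranks $1,n,\dots,n$ and curvature bounds $\lambda_0,\lambda_1,\dots,\lambda_J$, where $\lambda_0$ does not depend on $n$. It has $L_0=1$, $L_1=\dots=L_J=0$,*

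$$|\mathcal E/n-\beta|\le\varepsilon,\qquad\mathcal L(\theta^0)\le\inf\mathcal L+n\beta+dT,$$

*and the right side of (2) is at least $(1-\varepsilon)t$.*

**(b)** *Let $S=\sigma(s)I$, where $\sigma>0$ is smooth, periodic and nonconstant, with $\max\sigma\le2\min\sigma$. Put $\sqrt T=\langle\sigma^2\rangle/\langle\sigma\rangle$, where brackets denote averages over a period. There is $\gamma>0$ with the following property. For any $\tau,\varepsilon>0$, every large $t$, and then every large $d$, there is an instance of Theorem 1 with*

$$|\mathcal E|\le\varepsilon d,\qquad\Big|\frac{A_T(\tau,t)}{d\,t}-\gamma\Big|\le\varepsilon,\qquad\Big|\frac B{d\,t}-\gamma\Big|\le\varepsilon,$$

*for which the right side of (2) is at least $(1-\varepsilon)t$.*

See Appendix 8.5 for the proof.

In (a), $\nu^2=2T$ while $B$ has order $n$. Taking $J=1$ and $\beta=0$ shows that Theorem 2 becomes false if $\varphi$ is lowered at any $x>0$. The same examples have $t_*$ arbitrarily close to $t\varphi(\lambda_1t)$, so Corollary 1 is tight up to a factor $2+o(1)$ as $\lambda t_*\to\infty$.

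Part (b) shows that the coefficient $1$ of $A_T$ in Theorem 1 cannot be lowered. It also shows that an arbitrarily small periodic variation of the noise can restore linear growth.

## 6. Limitations

Like (1), our results concern continuous time and give necessary conditions for changing the loss gap. They do not certify unlearning. Assumption (R) is narrower than the piecewise $C^2$ class named in [1] and excludes nonsmooth losses, for which Itô's formula would need additional terms. For degenerate noise, Theorem 1 gives only the repaired bound, and its lower-order constants are not optimized. Our extremal examples are high-dimensional constructions, and particular architectures may obey stronger bounds.

## 7. Conclusion

We corrected the unlearning time bound behind NoT and identified which part of its noise term can produce motion. Under Langevin fine-tuning, a direction of curvature at most $\lambda$ supplies at most $T\varphi(\lambda t)$, and this value is optimal. Under general nondegenerate noise, linear growth is controlled by the mismatch $A_T$, with optimal coefficient.

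---

# Supplementary Material

## 8. Mathematical Proofs

Write $g=\nabla\mathcal L$ and $\ell(s)=\mathbb E\mathcal L(\theta^s)$. Dots denote derivatives in $s$. Under (R), $\theta^s$ has moments of all orders, and Itô's formula gives

$$\dot\ell=-\mathbb E|g|^2+\mathbb E\operatorname{Tr}(S^2H).\tag{7}$$

### 8.1 Entropy Balance

In this subsection $S$ is uniformly positive definite. We use three standard facts.

**(F1)** For $s>0$, the law of $\theta^s$ has a Schwartz density $p=p_s$, whose seminorms are locally bounded in $s>0$ ([14]; [15, Ch. 2]). It solves $\partial_sp=\operatorname{div}\big(gp+\operatorname{div}(S^2p)\big)$.

**(F2)** Let $h=-\int p\log p$, $N=e^{2h/d}/(2\pi e)$ and $\xi=-\nabla\log p$. Stam's inequality states that $N\,\mathbb E|\xi|^2\ge d$. Gaussians maximize entropy under second moment constraints, so in particular $N\le\mathbb E|\theta^s-\theta^0|^2/d$. See [16].

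**(F3)** If $S=I$, then by Girsanov's theorem the relative entropy of $p_s$ with respect to the Gaussian of mean $\theta^0$ and covariance $2sI$ is at most $\frac14\int_0^s\mathbb E|g|^2$.

Let $m_2(\theta)$ be the supremum of $\|\nabla^2p\|$ on the unit ball around $\theta$. Taylor's formula and $p\ge0$ give $|\nabla p|\le p/r+rm_2/2$ for $0<r\le1$. Optimizing in $r$ gives $|\nabla p|^2\le p(2m_2+4p)$. Thus $p|\xi|^2$ decays rapidly, where we set $\xi=0$ on $\{p=0\}$.

Integration by parts gives

$$\mathbb E[F\cdot\xi]=\mathbb E\operatorname{div}F\tag{8}$$

for smooth vector fields $F$ that, together with their derivatives, grow at most polynomially.

**Lemma 1.** *Let $\zeta_k=S_k\cdot\xi-\operatorname{div}S_k$. For $s>0$ and $T\ge0$,*

$$\mathbb E[(\theta^s-\theta^0)\cdot\zeta]=\mathbb E\operatorname{Tr}S,\qquad\dot h=\mathbb E|\zeta|^2-\mathbb E[\operatorname{Tr}H+\kappa],\tag{9}$$

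$$\mathbb E|\sqrt T\zeta-g|^2=-\dot\ell+T\dot h+\mathbb E\big[\operatorname{Tr}((S-\sqrt TI)^2H)+T\kappa\big].\tag{10}$$

*Proof.* Applying (8) to $fS_k$ gives $\mathbb E[f\zeta_k]=\mathbb E[S_k\cdot\nabla f]$. This yields the first identity in (9), and also $\mathbb E[g\cdot\zeta]=\mathbb E\operatorname{Tr}(SH)$.

Differentiate $\int[(p+\varepsilon)\log(p+\varepsilon)-\varepsilon\log\varepsilon]$ using (F1), integrate by parts, and let $\varepsilon\downarrow0$. The decay of $p|\xi|^2$ justifies dominated convergence. Using (8) with $F=g$, we obtain

$$\dot h=-\mathbb E\operatorname{Tr}H+\mathbb E|S\xi|^2-\mathbb E[\xi\cdot\operatorname{div}S^2].$$

Since $S^2=\sum_kS_kS_k^\top$, we have $\operatorname{div}S^2=\sum_k[(\operatorname{div}S_k)S_k+(S_k\cdot\nabla)S_k]$. Expanding $|\zeta|^2$ therefore gives

$$\dot h+\mathbb E\operatorname{Tr}H-\mathbb E|\zeta|^2=\sum_k\mathbb E\big[\xi\cdot F_k-(\operatorname{div}S_k)^2\big],\qquad F_k=(\operatorname{div}S_k)S_k-(S_k\cdot\nabla)S_k.$$

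Second derivatives cancel in the divergence of $F_k$, leaving $\operatorname{div}F_k=(\operatorname{div}S_k)^2-\operatorname{Tr}((\nabla S_k)^2)$. By (8), the right side equals $-\mathbb E\kappa$. This proves (9).

Finally, the left side of (10) is $T\mathbb E|\zeta|^2-2\sqrt T\,\mathbb E\operatorname{Tr}(SH)+\mathbb E|g|^2$. Substitute (9) and (7). ∎

### 8.2 Proof of Theorem 1

Put $M(s)=\mathbb E|\theta^s-\theta^0|^2$ and $r=\sqrt{M(t)}$, so that $\rho\le Lr$. Define $w=-g$ on $[0,\tau]$ and $w=\sqrt T\zeta-g$ on $(\tau,t]$. If $T=0$, take $w=-g$ throughout. Write $\|w\|^2=\mathbb E|w|^2$.

**Displacement.** Itô's formula, (9) and $\operatorname{Tr}S\ge0$ give

$$\dot M=-2\mathbb E[(\theta^s-\theta^0)\cdot g]+2\mathbb E\operatorname{Tr}S^2\le2\sqrt M\,\|w\|+2\mathbb E\operatorname{Tr}S^2.$$

For $\varepsilon>0$, the function $R(s)=\varepsilon+V+2\int_0^s\sqrt M\|w\|$ dominates $M$ on $[0,t]$. Hence $(\sqrt R)'\le\|w\|$. Letting $\varepsilon\downarrow0$ and applying Cauchy–Schwarz gives

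$$(r-\sqrt V)_+^2\le t\int_0^t\|w\|^2ds.\tag{11}$$

If $T=0$, the integral equals $\mathcal E+A_0(0,t)$ by (7), and the proof is complete. Assume from now on that $T>0$. By (7) and (10),

$$\int_0^t\|w\|^2ds=\mathcal E+A_0(0,\tau)+A_T(\tau,t)+\frac{dT}2\log\frac{N(t)}{N(\tau)}.\tag{12}$$

**Entropy at time $\tau$.** The ellipticity assumption gives

$$|\zeta|^2\ge\tfrac12|S\xi|^2-\sum_k(\operatorname{div}S_k)^2\ge\tfrac T8|\xi|^2-\sum_k(\operatorname{div}S_k)^2.$$

By (9) and (F2), $\dot h\ge dT/(8N)-\Gamma$, so $\dot N\ge T/4-(2/d)\Gamma_+N$. Since $N\ge0$, integration yields

$$N(\tau)\ge\frac{T\tau}4\exp\Big(-\frac2d\int_0^\tau\Gamma_+\Big).$$

Also $N(t)\le r^2/d$. Put $U=\nu\sqrt t=\sqrt V+\sqrt{dTt}$. Then (12) gives

$$0\le\int_0^t\|w\|^2ds\le\mathcal E+B+dT\log(r/U).\tag{13}$$

**Conclusion.** If $r\le U$, then (13) gives $\mathcal E+B\ge0$, and (2) follows from $\rho\le LU$.

Otherwise write $r=U+z$ with $z>0$. By (11), (13), $\log(r/U)\le z/U$ and $U\ge\sqrt{dTt}$,

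$$(z+\sqrt{dTt})^2\le t(\mathcal E+B)+z\sqrt{dTt}.$$

Thus $z^2\le t(\mathcal E+B)$, which again gives (2). ∎

### 8.3 A Scalar Control Problem

**Lemma 2.** *The function $\varphi$ is well defined, continuous and increasing, and it satisfies (4).*

*Proof.* In (3), $dx/dq=-(2-q)(1-q)/(2q^3)<0$. At $q=\frac12$ we have $x=\frac12\log2$, and both formulas give $\varphi=\frac14$. As $q\to0$ we have $x\sim1/(2q^2)$. This proves that $\varphi$ is well defined and continuous, and gives the asymptotic formula.

On the first branch, $\varphi'=e^{-2x}\le1/(1+2x)$. On the second, $\varphi'=q^2/(1-q)>0$ and

$$1/\varphi'-(1+2x)=2/q-3+\log q\ge1-\log2>0.$$

Integrating $\varphi'\le1/(1+2x)$ finishes the proof. ∎

**Lemma 3.** *Let $\lambda,t>0$. Let $a$ be bounded and continuous on $(0,t]$, and let $\dot c=2-2ac$ with $c(0)=0$. Then*

$$\int_0^t(a-a^2c)\,ds-\int_0^{\tau_\lambda(t)}(a-\lambda)_+\,ds\le\varphi(\lambda t)-\frac1t\big(\sqrt{c(t)}-\sqrt{2t}\big)_+^2.\tag{14}$$

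*Moreover, there is a continuous control $\bar a:[0,t]\to(0,\lambda]$, with corresponding solution $\bar c$, such that $\bar a\bar c\le1$ and the function $\bar a-\bar a^2\bar c$ is decreasing with integral $\varphi(\lambda t)$.*

*Proof.* Write $f=a-a^2c$. Since $a$ is bounded, $c>0$ on $(0,t]$ and $c(s)\sim2s$ as $s\to0$. With $r=\sqrt c$, we have $a=(1-r\dot r)/r^2$, and hence

$$f=\dot r/r-\dot r^2.\tag{15}$$

**Step 1: the extremal control.** In the *short case* $\lambda t\le\frac12\log2$, put $s_1=t$. In the remaining *long case*, take $q$ from (3) with $x=\lambda t$, and define $s_1<t$ by $e^{-2\lambda s_1}=q$.

On $[0,s_1]$, let $\bar a=\lambda$, so that $\bar c=(1-e^{-2\lambda s})/\lambda$. In the long case, continue $\bar r=\sqrt{\bar c}$ affinely on $[s_1,t]$ with slope $k=q/\bar r(s_1)$, and set $\bar a=(1-k\bar r)/\bar r^2$. Then $\bar a$ is continuous at $s_1$, and (3) gives

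$$k^2=\frac{\lambda q^2}{1-q},\qquad k^2(t-s_1)=\tfrac12-q,\qquad k\bar r(t)=\tfrac12.$$

In both cases $0<\bar a\le\lambda$ and $\bar a\bar c\le1$. The function $\bar f=\bar a-\bar a^2\bar c$ equals $\lambda e^{-2\lambda s}$ on the first arc and $k/\bar r-k^2$ on the second, so it is decreasing. Its integral is $\varphi(\lambda t)$ in the short case. In the long case its integral is

$$\tfrac12(1-q)-\log(2q)-(\tfrac12-q)=\varphi(\lambda t).$$

We also have $s_1\le\tau_\lambda(t)$. This is immediate in the short case. In the long case it follows from $-\log(2q)\le\varphi(\lambda t)\le\frac12\log(1+2\lambda t)$.

**Step 2: a multiplier.** Let $\dot\psi=\bar a^2+2\bar a\psi$ with $\psi(t)=0$, and put $\mu=2\bar c(\psi+\bar a)$. On the second arc, substitution shows that $\psi=k/\bar r-1/(2\bar r^2)$, so $\mu=1$ there.

On the first arc, $\psi+\lambda/2$ is a multiple of $e^{2\lambda s}$. The multiple is positive, because the value at $s_1$ is $\lambda/2$ in the short case and $k/(2\bar r(s_1))$ in the long case. Hence $\mu$ increases from $0$ to $\mu(s_1)$. This last value is $2(1-e^{-2\lambda t})\le1$ in the short case and $1$ in the long case. Thus $0\le\mu\le1$.

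**Step 3: optimality.** Put $\alpha=a-\bar a$, $z=c/\bar c$, and

$$\Psi=\psi(c-\bar c)+\tfrac12(z-1-\log z).$$

Direct computation gives

$$\begin{aligned}
f-\bar f&=\alpha-\bar a^2(c-\bar c)-2\bar ac\alpha-c\alpha^2,\\
\tfrac d{ds}\big[\psi(c-\bar c)\big]&=\bar a^2(c-\bar c)-2\psi c\alpha,\\
\tfrac d{ds}\big[\tfrac12(z-1-\log z)\big]&=-(z-1)^2/c-\alpha(z-1).
\end{aligned}$$

Adding these identities,

$$f-\bar f+\dot\Psi=(1-\mu)\alpha-\Big[c\alpha^2+(1+\mu)\alpha(z-1)+\frac{(z-1)^2}c\Big].$$

The bracket is nonnegative because $|1+\mu|\le2$. Also $(1-\mu)\alpha\le(a-\lambda)_+\mathbf 1_{s\le s_1}$. Since $\Psi(0+)=0$ and $\Psi(t)\ge0$, integration gives

$$\int_0^tf-\int_0^{\tau_\lambda(t)}(a-\lambda)_+\le\varphi(\lambda t).\tag{16}$$

This proves (14) when $c(t)\le2t$.

**Step 4: excess variance.** Suppose that $c(t)>2t$, and let $s_0\in[0,t)$ be the last time at which $c(s)\le2s$. On $(s_0,t]$, write $r=b+y$ with $b=\sqrt{2s}$ and $y>0$. From (15) and $\dot b=1/b$,

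$$f+\dot y^2=\frac d{ds}\Big[\log\Big(1+\frac yb\Big)-\frac{2y}b\Big]-\frac{2y}{b^3}.$$

The bracket is nonpositive at $t$. It tends to zero as $s\downarrow s_0$, also when $s_0=0$. Therefore

$$\int_{s_0}^tf\le-\int_{s_0}^t\dot y^2\le-\frac{y(t)^2}t.$$

If $s_0>0$, add (16) with horizon $s_0$. Since $\varphi$ and $\tau_\lambda$ are nonnegative and increasing, (14) follows. ∎

### 8.4 Proof of Theorem 2

Dividing the parameters by $\sqrt T$ and the loss by $T$ leaves time and the Hessian unchanged. We therefore take $T=1$ until the last step.

Let $m=\mathbb E\theta^s$, $X=\theta^s-m$ and $G=g-\mathbb Eg$. For random vectors, put $\langle Y,Z\rangle_j=\mathbb E[P_jY\cdot P_jZ]/d_j$. Define

$$c_j=\|X\|_j^2,\qquad a_j=\langle G,X\rangle_j/c_j,\qquad H_j=\mathbb E\operatorname{Tr}(P_jH)/d_j.$$

Itô's formula gives $\dot m=-\mathbb Eg$ and $\dot c_j=2-2a_jc_j$. As $s\to0$, we have $c_j\sim2s$ and $\mathbb E|G|^2=O(s)$. Thus $a_j$ is bounded and continuous on $(0,t]$. By (8),

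$$\langle X,\xi\rangle_j=1,\qquad\langle G,\xi\rangle_j=H_j.$$

**The entropy deficit.** Let

$$K(s)=\sum_j\frac{d_j}2\log(2\pi ec_j)-h.$$

This is the least relative entropy of $p_s$ with respect to a Gaussian whose covariance is a linear combination of the $P_j$. Hence $K\ge0$, and $K(0+)=0$ by (F3).

Equations (7) and (9), in which now $\zeta=\xi$, give

$$\dot\ell+|\dot m|^2=\sum_jd_j\big(H_j-\|G\|_j^2\big),\qquad\dot K=\sum_jd_j\big(1/c_j-a_j-\|\xi\|_j^2+H_j\big).$$

Their sum is

$$\dot\ell+|\dot m|^2+\dot K=\sum_jd_j\big(1/c_j-a_j-\|G-\xi\|_j^2\big).\tag{17}$$

**Reduction to the scalar problem.** Fix $j$. The residuals $\tilde G=G-a_jX$ and $\tilde\xi=\xi-X/c_j$ are orthogonal to $X$ for $\langle\cdot,\cdot\rangle_j$, and $\langle\tilde G,\tilde\xi\rangle_j=H_j-a_j$. Consequently,

$$1/c_j-a_j-\|G-\xi\|_j^2=a_j-a_j^2c_j-\|\tilde G-\tilde\xi\|_j^2.$$

Moreover,

$$\|\tilde G-\tilde\xi\|_j^2=\|\tilde G+\tilde\xi\|_j^2+4(a_j-H_j).$$

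This quantity is nonnegative at all times. By (6), it is at least $(a_j-\lambda_j)_+$ for $s\le\tau_{\lambda_j}(t)$.

Integrate (17) and apply Lemma 3 in each block. Use $K(t)\ge0$ and $|m(t)-\theta^0|^2\le t\int_0^t|\dot m|^2$. After restoring $T$, we obtain

$$|m(t)-\theta^0|^2+\sum_jd_jy_j^2\le t(\mathcal E+B),\qquad y_j=\big(\sqrt{c_j(t)}-\sqrt{2Tt}\big)_+.\tag{18}$$

This proves the bound on the mean, and that $\mathcal E+B\ge0$.

Finally, (5) and the Euclidean triangle inequality give

$$\begin{aligned}
\rho&\le\Big(\sum_jL_j^2\big[\,|P_j(m(t)-\theta^0)|^2+d_j(y_j+\sqrt{2Tt})^2\big]\Big)^{1/2}\\
&\le L\Big(|m(t)-\theta^0|^2+\sum_jd_jy_j^2\Big)^{1/2}+L\nu\sqrt t.
\end{aligned}$$

Together with (18), this is (2). ∎

### 8.5 Extremal Losses and Proof of Theorem 3

The next lemma realizes a prescribed curvature schedule in a time-independent loss. One coordinate moves at constant speed and serves as a clock for the others.

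**Lemma 4.** *Let $t,v>0$, and let $\sigma>0$ be smooth and periodic, possibly constant. Let $a_1,\dots,a_J\ge0$ be smooth, compactly supported functions on $\mathbb R$. Define*

$$\dot c_j=2\sigma^2-2a_jc_j,\quad c_j(0)=0,\qquad Q(s)=\sum_j\int_0^s(\sigma^2a_j-a_j^2c_j).$$

*Fix $\varepsilon'>0$. For each $n$ there are a loss $\mathcal L>0$ on $\mathbb R\times(\mathbb R^n)^J$ satisfying (R), and a 1-Lipschitz loss gap depending only on the first coordinate, with the following properties for $S=\sigma(s)I$ and $\theta^0=0$.*

1. *As $n\to\infty$, $\rho^2/n\to v^2t^2$ and $\mathcal E/n\to v^2t-Q(t)$.*
2. *For $j\ge1$, $\operatorname{Tr}(P_jH)\le n\max a_j$ everywhere, and $\mathbb E\operatorname{Tr}(P_jH)/n\to a_j(s)$ uniformly on $[0,t]$. The quantity $|\operatorname{Tr}(P_0H)|$ is bounded independently of $n$.*
3. *$\mathcal L(0)-\inf\mathcal L\le n\varepsilon'+n\max_{s\in[0,t]}\big[v^2s-Q(s)+\frac12\sum_ja_jc_j\big]$.*

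*Proof.* Put $\alpha_j(z)=a_j(z/v)$. Define $u$ on $[0,vt]$ by

$$u(vs)=Q(s)-v^2s-\tfrac12\sum_ja_j(s)c_j(s).$$

Then $u(0)=0$. The formula is smooth on a neighbourhood of the interval. Multiplying it by a cutoff extends $u$ to a smooth, compactly supported function with $\inf u\ge\min_{[0,vt]}u-\varepsilon'$. Since $\dot Q=\frac12\sum_ja_j\dot c_j$,

$$u'(vs)=-v-\tfrac12\sum_j\alpha_j'(vs)c_j(s)\qquad(0\le s\le t).\tag{19}$$

Choose a smooth, concave, nondecreasing $\chi$ on $[0,\infty)$ that is eventually constant and satisfies $\chi(\omega)=\omega$ for $\omega\le1+\max_j\max_{[0,t]}c_j$. For $\theta=(x,y_1,\dots,y_J)$, write $z=x/\sqrt n$ and $\omega_j=|y_j|^2/n$. Set

$$\mathcal L(\theta)=n\Big[u(z)+\tfrac12\sum_j\alpha_j(z)\chi(\omega_j)\Big]+\text{const},$$

with the constant chosen so that $\mathcal L>0$. All derivatives of $\mathcal L$ are bounded. Property 3 holds because $\alpha_j\chi\ge0$.

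Let $\delta\ge0$ be a smooth 1-Lipschitz function of $x$ that equals $1+x$ for $x\ge0$.

By Itô's formula,

$$\begin{aligned}
dz&=-\Big[u'(z)+\tfrac12\sum_j\alpha_j'(z)\chi(\omega_j)\Big]ds+\sigma\sqrt{2/n}\,dW^{(0)},\\
d\omega_j&=\big[2\sigma^2-2\alpha_j(z)\chi'(\omega_j)\omega_j\big]ds+\frac{2\sqrt2\,\sigma}n\,y_j\cdot dW^{(j)}.
\end{aligned}$$

The drift is globally Lipschitz in $(z,\omega)$ and does not depend on $n$. Since $\mathbb E\omega_j\le2\int_0^s\sigma^2$, the martingale terms have second moments $O(1/n)$ on $[0,t]$. By (19), the system without these terms has the solution $(vs,c_1(s),\dots,c_J(s))$. Grönwall's inequality therefore gives

$$\sup_{s\le t}\mathbb E\Big[|z-vs|^2+\sum_j|\omega_j-c_j(s)|^2\Big]=O(1/n).$$

Property 1 follows, because $\delta$ is 1-Lipschitz and $\mathcal L/n$ is, up to a constant, a fixed Lipschitz function of $(z,\omega)$.

Property 2 follows from $0\le\chi'\le1$, $\chi''\le0$, and the formulas

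$$\frac{\operatorname{Tr}(P_jH)}n=\alpha_j(z)\Big[\chi'(\omega_j)+\frac2n\omega_j\chi''(\omega_j)\Big],\qquad\partial_x^2\mathcal L=u''(z)+\tfrac12\sum_j\alpha_j''(z)\chi(\omega_j).\qquad∎$$

**Proof of Theorem 3(a).** Take $\sigma=\sqrt T$, $b=T\sum_{j=1}^J\varphi(\lambda_jt)$ and $v^2=(\beta+b)/t$.

First compute the quantities of Lemma 4 for the controls $\bar a_j$ that Lemma 3 provides for $\lambda_j$. Their variances are $c_j=T\bar c_j$. Hence $Q$ is concave, $Q(0)=0$, $Q(t)=b$ and $\bar a_jc_j\le T$. In particular $Q(s)\ge bs/t$, so

$$v^2s-Q(s)+\tfrac12\sum_j\bar a_jc_j\le\beta+JT/2\qquad(0\le s\le t).$$

Now approximate each $\bar a_j$ uniformly on $[0,t]$ by a smooth, compactly supported $a_j$ with $0\le a_j\le\lambda_j$. The functions $c_j$ and $Q$ depend continuously on the controls in the uniform norm. We may therefore make $|Q(t)-b|$ as small as we wish, while keeping the last expression below $\beta+3JT/4$.

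Apply Lemma 4 with $\varepsilon'=JT/4$. Property 2 gives (6), with $\lambda_0$ independent of $n$. Property 3 gives $\mathcal L(0)-\inf\mathcal L\le n\beta+dT$. Finally, $\nu^2=2T$, and as $n\to\infty$,

$$\rho^2/n\to t(\beta+b),\qquad\mathcal E/n\to\beta+b-Q(t),\qquad B/n\to b.$$

The right side of (2) thus tends to $t(\beta+b)/(\beta+2b-Q(t))$. Taking $Q(t)$ close enough to $b$ proves the claim. ∎

**Proof of Theorem 3(b).** We have $\sqrt T\le\max\sigma\le2\min\sigma$, so Theorem 1 applies.

By the choice of $T$, the function $2\sigma^2-2\sqrt T\sigma$ has mean zero. Let $c_*$ be a positive periodic primitive of it, and put $a=\sqrt T\sigma/c_*$. Then $\dot c_*=2\sigma^2-2ac_*$, and

$$\sigma^2a-a^2c_*=(\sigma-\sqrt T)^2a+\frac T2\,\frac{\dot c_*}{c_*}.$$

The solution starting from zero is $c(s)=c_*(s)-c_*(0)e^{-2\int_0^sa}$, which approaches $c_*$ exponentially fast. Therefore

$$Q(t)=\gamma t+O(1),\qquad\gamma:=\big\langle(\sigma-\sqrt T)^2a\big\rangle>0.$$

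For large $t$, apply Lemma 4 with $J=1$ and $v^2=Q(t)/t$, after cutting $a$ off outside $[0,t]$. Here $d=n+1$ and $\kappa=\operatorname{div}S_k=0$. As $n\to\infty$, properties 1 and 2 give

$$\frac{\mathcal E}d\to0,\qquad\frac{\rho^2}d\to\gamma t^2+O(t),\qquad\frac{A_T(\tau,t)}d\to\gamma t+O(1).$$

The limits of $\nu^2/d$ and $C_\tau/d$ are bounded uniformly in $t$, so $B/d\to\gamma t+O(\log t)$. The right side of (2), divided by $t$, therefore tends to

$$\frac{\gamma t+O(1)}{\big(\sqrt{\gamma t+O(\log t)}+O(1)\big)^2}.$$

This tends to $1$ as $t\to\infty$. ∎
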